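# What Is a Movable Support Vector Worth? Multi-Class Pegasos on an Optimal Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

A budgeted kernel classifier can keep its support vectors at observed examples, as removal and projection do, or create them at new locations, as merging does. We determine how much budget this freedom can save. For multi-class Pegasos with the Gaussian kernel, $c$ classes and input dimension $d\ge4$, we find the smallest budget that keeps the average gradient error below $\varepsilon$, including its leading constant as $\varepsilon\to0$, for both kinds of maintenance. The ratio of the two budgets tends to $1+d/(c-1)$. The same ratio governs approximate minimization of the SVM objective and exact reproduction of scores on a generic sample. The construction avoids the factor of two lost in earlier interpolation results. It also shows that the memory capacity of two-layer sigmoid networks with fixed input dimension at least two is asymptotically their number of parameters.

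## 1. Introduction

An online kernel classifier trained on a noisy stream accumulates Support Vectors (SVs) without limit. Budgeted algorithms prevent this by compressing the model whenever it has more than $B$ of them. Wang, Crammer & Vucetic (2010) applied this approach to Pegasos (Shalev-Shwartz et al., 2007) with the multi-class loss of Crammer & Singer (2001). They bounded the resulting loss in objective value by a multiple of the average gradient error $\bar E$ caused by compression, and proposed minimizing $\bar E$ as the design principle.

Two of their strategies, removal and projection, leave the SVs at observed instances. The third, merging, creates SVs at new locations. Merging was more accurate than projection in nine of their ten experiments. The exception occurred on *Letter*, their only data set with more classes than input dimensions. One exception proves little, but it suggests a question. How small can $\bar E$ be made with each kind of SV, and how does the advantage of movable SVs depend on the number of classes?

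In this paper, we answer this question for the Gaussian kernel on a bounded domain. Let $B_{\rm data}(\varepsilon)$ and $B_{\rm free}(\varepsilon)$ be the smallest budgets that guarantee $\bar E\le\varepsilon$ in the long run, with SVs taken from the data and with SVs placed anywhere. For every fixed $d\ge4$ and $c\ge2$, we prove that as $\varepsilon\to0$,

$$B_{\rm data}(\varepsilon)\sim\frac1{d!}\left(\frac{2\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}\right)^d,\qquad B_{\rm free}(\varepsilon)\sim\frac{c-1}{d+c-1}\,B_{\rm data}(\varepsilon).\tag{1}$$

Each SV has $c-1$ effective coefficients, and moving it supplies $d$ further parameters shared by all classes. Our main contribution is to show that asymptotically all these parameters can be used, on every stream. Counting alone does not give this conclusion. In one dimension, for instance, movable SVs save nothing when arbitrary scores must be reproduced on a sample (Section 5).

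Constructing new SVs goes back to reduced-set methods (Burges, 1996; Schölkopf et al., 1999), and later work made merging faster (Qaadan & Glasmachers, 2018). Polylogarithmic model sizes for the Gaussian kernel are known from Taylor features (Cotter et al., 2011; Jézéquel et al., 2019). The first formula in (1) is the rate that this work leads one to expect, and it serves as our baseline.

The closest results on movable terms concern memory capacity and tensor rank. Madden & Thrampoulidis (2024) showed that a two-layer network with a smooth activation fits arbitrary values on $N$ generic points with about $2N/d$ neurons, and that it needs at least $N/(d+2)$. The factor of two comes from using neurons in cancelling pairs, as in Bubeck et al. (2020). The same factor appears in the maximal rank bound of Blekherman & Teitler (2015). In our problem it would erase the entire saving whenever $c-1\ge d$.

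Buczyński & Michałek (2026) recently obtained the sharp asymptotic maximal rank of cubical three-way tensors of growing dimension, using regular decompositions of zero. We also use such decompositions. We need them in fixed dimension and with vector-valued coefficients, and we build them by tropical degeneration, in the spirit of Draisma (2008).

## 2. Budgeted Multi-Class Pegasos

Instances lie in the ball $\|\mathbf x\|\le R$ of $\mathbb R^d$, and labels lie in $\{1,\dots,c\}$. The kernel is $k(\mathbf x,\mathbf x')=\exp(-\sigma\|\mathbf x-\mathbf x'\|^2)$, with feature map $\Phi$. We write $m=c-1$. The quantities $d,c,\sigma,R$ and the regularization parameter $\lambda>0$ are fixed, and implicit constants may depend on them.

### 2.1 The algorithm

A model with $B$ SVs is $\mathbf w=\sum_{j=1}^B\Phi(\mathbf z_j)\boldsymbol\alpha_j$, where the row vectors $\boldsymbol\alpha_j\in\mathbb R^c$ may be zero. Its norm is given by $\|\mathbf w\|^2=\sum_i\|\mathbf w^{(i)}\|^2$. The score of class $i$ at $\mathbf x$ is $\langle\mathbf w^{(i)},\Phi(\mathbf x)\rangle$.

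The *rival* of a label is the highest-scoring other class, with ties broken by any fixed rule. The *margin* is the score of the label minus that of its rival, and the hinge loss is $\max(0,1-\text{margin})$. The SVM objective $P(\mathbf w)$ is $\frac\lambda2\|\mathbf w\|^2$ plus the average hinge loss.

Let $r_t$ be the rival of $y_t$ at $\mathbf x_t$ under the current model $\mathbf w_t$. Set $\mathbf g_t=\Phi(\mathbf x_t)(\mathbf e_{y_t}-\mathbf e_{r_t})$ if the loss is positive, and $\mathbf g_t=\mathbf 0$ otherwise. Starting from $\mathbf w_1=\mathbf 0$ and writing $\mathbf u_t=\lambda t\,\mathbf w_{t+1}$, the algorithm of Wang et al. (2010) is

$$\mathbf u_t=\phi_t(\mathbf u_{t-1}+\mathbf g_t-E_t).\tag{2}$$

The factor $\phi_t\le1$ projects onto the ball of radius $\sqrt\lambda\,t$. The gradient error $E_t$ is the weight degradation divided by the learning rate $1/(\lambda t)$. Its average is $\bar E_N=\frac1N\sum_{t\le N}\|E_t\|$, and the budget term in their convergence bound is $2\bar E_N/\sqrt\lambda$.

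### 2.2 Two kinds of budget maintenance

A *strategy* is a deterministic rule that chooses $E_t$ from the history so that $\mathbf u_t$ has at most $B$ SVs. It is a *data strategy* if its SVs are always among the instances seen so far.

Let $B_{\rm free}(\varepsilon)$ be the least $B$ for which some strategy has $\limsup_N\bar E_N\le\varepsilon$ on every stream. Define $B_{\rm data}(\varepsilon)$ in the same way using data strategies.

### 2.3 Taylor coordinates

We index the feature space by multi-indices $a\in\mathbb Z_{\ge0}^d$:

$$\Phi(\mathbf x)_a=\omega_a\,\mathbf x^a e^{-\sigma\|\mathbf x\|^2},\qquad \omega_a^2=(2\sigma)^{|a|}/a!.$$

Let $A_n=\{a:|a|\le n\}$ and $D_n=|A_n|=\binom{n+d}{d}$. Let $\Pi_n$ project onto the coordinates in $A_n$. The squared norm of the remaining coordinates is a Poisson tail with mean $2\sigma\|\mathbf x\|^2$, so

$$\|(I-\Pi_n)\Phi(\mathbf x)\|\le\tau_n:=\left(\frac{(2\sigma R^2)^{n+1}}{(n+1)!}\right)^{1/2}=e^{-\frac12n\ln n+O(n)}.\tag{3}$$

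Put $n_\varepsilon=2\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ and $D(\varepsilon)=n_\varepsilon^d/d!$. Fix $\kappa\in(0,1)$. For small $\varepsilon$, any quantity of the form $e^{-\frac12n\ln n+O(n)}$ is

$$\text{below }\varepsilon\text{ at }n=\lceil(1+\kappa)n_\varepsilon\rceil,\qquad\text{above }\varepsilon\text{ at }n=\lfloor(1-\kappa)n_\varepsilon\rfloor.\tag{4}$$

## 3. Analysis

We begin with the lower bounds. A stream does not control the gradients directly, because the model selects the rivals. The first lemma overcomes this by keeping class 1 on top throughout the ball.

A *signal list* is a nonempty finite list of examples $(\mathbf x,i)$ with $i\ne1$, with repetitions allowed. Its *mean* $\boldsymbol\nu$ is the average of $\Phi(\mathbf x)(\mathbf e_i-\mathbf e_1)$ over the list.

**Lemma 1** There is a constant $\delta>0$ with the following property. For every strategy and every signal list, some stream whose instances come from the list or equal $\mathbf 0$ satisfies

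$$\limsup_N\bar E_N\ge\delta\min\Big\{1,\ \inf_{t,\ s\in\mathbb R,\ \boldsymbol\beta\in\mathbb R^c}\|\boldsymbol\nu-s\mathbf u_t-\Phi(\mathbf 0)\boldsymbol\beta\|\Big\}.$$

**Proof:** Let $\gamma=\min(1,\lambda/4)$ and $k_0=e^{-\sigma R^2}$. Choose $\delta\le k_0\gamma/10$ with $1/\delta$ an integer. Let $M_t$ be the margin of class 1 at $\mathbf 0$ under $\mathbf u_t$.

In rounds divisible by $1/\delta$, present the signals cyclically. In any other round, present $(\mathbf 0,1)$ if $M_{t-1}\le\gamma(t-1)$, and $(\mathbf 0,2)$ otherwise. These filler examples have positive loss and satisfy $\langle\mathbf u_{t-1},\mathbf g_t\rangle\le\gamma(t-1)$.

We may assume $\limsup\bar E_N<\delta$. For large $t$, it follows that

$$\pi_t:=\sqrt2\lfloor\delta t\rfloor+\sum_{s\le t}\|E_s\|\le2.5\,\delta t.$$

First, we bound the norm. In a filler round, adding $\mathbf g_t$ increases the squared norm by at most $2\gamma(t-1)+2$. Induction on $t$ therefore gives

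$$\|\mathbf u_{t-1}+\mathbf g_t-E_t\|\le\sqrt{\gamma t(t-1)+2t}+\pi_t.$$

Since $\sqrt\gamma+2.5\delta<\sqrt\lambda$, we have $\phi_t=1$ after some round $t_0$.

Next, we bound the margin. After $t_0$, the gradient of a filler with label 1 raises $M_t$ by at least $1\ge\gamma$. Any other gradient lowers it by at most 2, and maintenance lowers it by at most $\sqrt2\|E_t\|$. Sum these changes from the last filler with label 2 after $t_0$, or from $t_0$ if there is none. For large $t$, this gives

$$M_t\ge\gamma t-3\delta t-\sqrt2\,\delta t-O(1)\ge(\gamma-5\delta)t.$$

The component of $\mathbf u_t$ orthogonal to $\Phi(\mathbf 0)$ has norm at most $\pi_t$. Hence the margin of class 1 at every point of the ball is at least

$$k_0M_t-\sqrt2\,\pi_t\ge(k_0\gamma-9\delta)t>0.$$

Thus every sufficiently late signal has positive loss and rival 1. Summing (2) yields

$$\mathbf u_N=\delta N\boldsymbol\nu+\Phi(\mathbf 0)\boldsymbol\beta_N-\sum_{t\le N}E_t+O(1)$$

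for some $\boldsymbol\beta_N$, with a remainder bounded in $N$. Divide by $N$ and apply the triangle inequality. ■

We now find means that are hard to approximate. We use the following theorem of Warren (1968): $M$ real polynomials of degree at most $s$ in $V\le M$ variables realize at most $(4esM/V)^V$ sign patterns in $\{\pm1\}^M$.

**Lemma 2** Fix $\kappa\in(0,1)$ and let $X_n=(R/n)A_n$. For each of the following families, there is a signal list on $X_n$ whose mean has distance at least $e^{-\frac12n\ln n-O(n)}$ from the family:

(a) all models with $b<D_n$ SVs located in $X_n$;

(b) all models with $b$ SVs located anywhere, where $b(d+m)\le(1-\kappa)mD_n$.

**Proof:** For $\mathbf x=Ra/n\in X_n$, define

$$L_{\mathbf x}(\mathbf z)=\binom{n-(n/R)\sum_hz_h}{n-|a|}\prod_{h=1}^d\binom{nz_h/R}{a_h}.$$

This polynomial has degree $n$, equals 1 at $\mathbf x$, and vanishes on the rest of $X_n$. It is a product of $n$ affine factors with coefficients $O(n)$, divided by $(n-|a|)!\,a!\ge n!/(d+1)^n$. The absolute values of its coefficients therefore sum to at most $e^{O(n)}$.

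For $\mathbf x\in X_n$ and $i\in\{2,\dots,c\}$, consider

$$\ell_{\mathbf x,i}(\mathbf w)=e^{\sigma\|\mathbf x\|^2}\sum_j\alpha_j^{(i)}e^{-\sigma\|\mathbf z_j\|^2}L_{\mathbf x}(\mathbf z_j).$$

This is a linear combination of the coordinates $\mathbf w_a^{(i)}/\omega_a$ with $a\in A_n$. It is therefore a linear functional of norm at most $\Lambda_n=e^{\frac12n\ln n+O(n)}$. Applied to the mean of a signal list on $X_n$, it returns the relative frequency of $(\mathbf x,i)$.

For (a), list every pair once. A model in the family omits some $\mathbf x$, so $\ell_{\mathbf x,2}$ vanishes on it. Its distance from the mean is at least $1/(mD_n\Lambda_n)$.

For (b), absorb $e^{-\sigma\|\mathbf z_j\|^2}$ into the coefficients. The $mD_n$ functionals become polynomials of degree at most $n+1$ in $V=b(d+m)$ variables. Let $K$ be the least integer exceeding $(4e^2(n+1))^{1/\kappa}$.

Suppose that every $\mathbf q\in\{1,\dots,K\}^{mD_n}$ has sup-norm distance less than $1/2$ from the image of this polynomial map. Then the polynomials $\ell_{\mathbf x,i}-j-\frac12$, for $1\le j\le K$, realize at least $K^{mD_n}$ sign patterns. Warren's theorem and the inequality $(mD_n/V)^V\le e^{mD_n}$ give

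$$K^{mD_n}\le\big(4e^2(n+1)\big)^{mD_n}K^{(1-\kappa)mD_n},$$

contrary to the choice of $K$.

Choose $\mathbf q$ at distance at least $1/2$, and list each pair $(\mathbf x,i)$ exactly $q_{\mathbf x,i}$ times. The family is closed under scaling, so its distance from the mean is at least $1/(2KmD_n\Lambda_n)$. Both $K$ and $D_n$ grow polynomially in $n$. ■

**Theorem 1** (*Necessary budget*) For all $d\ge1$ and $c\ge2$,

$$B_{\rm data}(\varepsilon)\ge(1-o(1))D(\varepsilon),\qquad B_{\rm free}(\varepsilon)\ge\Big(\frac m{d+m}-o(1)\Big)D(\varepsilon).$$

**Proof:** Take $n=\lfloor(1-\kappa)n_\varepsilon\rfloor$. The models $s\mathbf u_t+\Phi(\mathbf 0)\boldsymbol\beta$ in Lemma 1 have at most $b=B+1$ SVs. For a data strategy and a list on $X_n$, these SVs lie in $X_n$. If $b$ satisfies the relevant condition of Lemma 2, the two lemmas and (4) give a stream with $\limsup\bar E_N>\varepsilon$. Since $D_n\sim(1-\kappa)^dD(\varepsilon)$, letting $\kappa\to0$ finishes the proof. ■

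In particular, the second bound applies to pairwise merging, however the pairs are selected.

## 4. Budget Maintenance Strategies

### 4.1 Budget maintenance through projection

We combine a projection threshold, as in the Projectron (Orabona et al., 2009), with the volume-doubling argument of Awerbuch & Kleinberg (2004).

**Theorem 2** (*Optimal budget with data SVs*) For all $d\ge1$ and $c\ge2$, we have $B_{\rm data}(\varepsilon)\sim D(\varepsilon)$.

**Proof:** Let $B=D_n$ and $\theta=(B+1)\tau_n$. Any $B+1$ vectors $\Pi_n\Phi(\mathbf x_j)$ satisfy a linear relation, which we scale so that its largest coefficient has absolute value 1. By (3), one of the vectors $\Phi(\mathbf x_j)$ is then within $\theta$ of the span of the others.

Combine repeated instances, and handle an overflow as follows. If the new feature vector is within $2\theta$ of the stored span, project it onto that span. This gives $\|E_t\|\le2\sqrt2\,\theta$. Otherwise, project out an old SV that is within $\theta$ of the span of the other $B$ vectors.

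Each step of the second kind at least doubles the volume spanned by the stored feature vectors. This volume is positive for distinct instances and never exceeds 1. There are thus finitely many such steps, and $\limsup\bar E_N\le2\sqrt2\,\theta$. Now apply (3), (4) and Theorem 1. ■

### 4.2 Representations of the zero model

To use movable SVs, we seek a representation of zero from which small parameter changes reach every direction. By scaling, it will then represent every target.

For a finite set $A\subset\mathbb R^d$, consider the map

$$F_A:\ (\boldsymbol\alpha_j,\boldsymbol\xi_j)_{j\le B}\ \longmapsto\ \Big(\sum_{j\le B}\boldsymbol\alpha_je^{\boldsymbol\xi_j\cdot a}\Big)_{a\in A},\qquad\boldsymbol\alpha_j\in\mathbb R^m,\quad\boldsymbol\xi_j\in\mathbb R^d.$$

A *regular zero* is a parameter value where $F_A$ vanishes and its Jacobian is surjective. Let $\rho_m(A)$ be the least number of terms in a regular zero. It is unchanged by translating $A$ and does not increase on passing to a subset.

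Multiplying the value at each $a$ by a positive constant preserves regular zeros. By the inverse function theorem, a regular zero also persists, at a nearby parameter value, under any sufficiently small $C^1$ perturbation of the map.

**Lemma 3** (i) We have $\rho_m(A)\le|A|$. Any zero whose Jacobian has corank $q$ can be made regular by adding at most $q$ terms.

(ii) If a hyperplane strictly separates $A$ from $A'$, then $\rho_m(A\cup A')\le\rho_m(A)+\rho_m(A')$.

**Proof:** The exponentials span $\mathbb R^A$. Both claims in (i) follow by adding suitable terms with zero coefficients.

For (ii), let the affine function $\ell$ be negative on $A$ and positive on $A'$. Let $f$ and $f'$ be exponential sums with parameters near the two regular zeros. Form $e^{-M\ell}f+e^{M\ell}f'$ and multiply its value at $a$ by $e^{-M|\ell(a)|}$. As $M\to\infty$, the resulting map converges locally in $C^1$ to $F_A\times F_{A'}$, which has a regular zero. ■

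By a *cube* in $\mathbb Z^p$ we mean a set $C=b+\{0,1\}^p$ with $b\in\mathbb Z^p$. If $\mathbf z$ is its center, then $\|a-\mathbf z\|^2\ge p/4$ on $\mathbb Z^p$, with equality exactly on $C$. Hence, on any finite set of lattice points,

$$\alpha\,e^{\mathbf v\cdot a-M(\|a-\mathbf z\|^2-p/4)}\ \longrightarrow\ \alpha\,e^{\mathbf v\cdot a}\,\mathbf 1_C(a)\qquad(M\to\infty),\tag{5}$$

locally in $C^1$ with respect to $(\alpha,\mathbf v)$. Apart from the factor $e^{-M\|a\|^2}$, which is common to all cubes, the left side is a single exponential term. We write $[L]=\{0,\dots,L-1\}$.

**Lemma 4** For scalar coefficients, $[L]^3$ has a regular zero with at most $(L+2)^3/4$ terms, all with nonzero coefficients.

**Proof:** The cubes with $b\in2\mathbb Z^3$ partition $\mathbb Z^3$, and so do those with $b\in2\mathbb Z^3+(1,1,1)$. Take every cube of either family that meets $[L]^3$. There are at most $2(L/2+1)^3$ of them.

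In the limit (5), set $\mathbf v=\mathbf 0$, with $\alpha=1$ in the first family and $\alpha=-1$ in the second. The sum vanishes. The image of the Jacobian contains every function that is affine on one of these cubes and zero elsewhere, restricted to $[L]^3$. In particular, it contains the indicator of each square face.

Every point $a$ has two coordinates $i,j$ of equal parity. Therefore

$$\{a,\ a+\mathbf e_i,\ a+\mathbf e_j,\ a+\mathbf e_i+\mathbf e_j\}$$

is a face of a cube in one of the families. Its other three points have larger coordinate sums than $a$. Choosing one such face for each $a\in[L]^3$ gives a triangular basis of $\mathbb R^{[L]^3}$.

The limiting zero is thus regular, and it persists for large finite $M$ with nonzero coefficients. ■

Each term in Lemma 4 accounts for about four lattice points, one for each of its parameters. We next extend this efficiency to further dimensions and classes. Define

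$$T=\begin{cases}d+m,&\text{if }d\ge4\text{ or }(d,m)=(3,1),\\ d+m-1,&\text{otherwise.}\end{cases}$$

**Lemma 5** We have $\rho_m(A_n)\le\big(m/T+O(n^{-1/2})\big)D_n$.

**Proof:** It suffices to show

$$\rho_m([L]^d)\le mL^d/T+O(L^{d-1}).\tag{6}$$

Indeed, successive axis-parallel cuts divide $A_n$ into $\binom{\lfloor n/L\rfloor+d}{d}$ pieces, each contained in a translate of $[L]^d$. Lemma 3(ii) with $L=\lceil\sqrt n\rceil$ then gives the claim.

The case $d=1$ of (6) is Lemma 3(i), and the case $(d,m)=(3,1)$ is Lemma 4. In the remaining cases, set $(p,J)=(3,4)$ if $d\ge4$, and $(p,J)=(1,1)$ otherwise. With $q=d-p\ge1$, we have

$$T=J+m-1+q.$$

Write $a=(a',a'')\in[L]^p\times[L]^q$. Let $Q$ and $U$ be the spaces of real functions on these two factors.

*Building blocks.* We first construct scalar regular zeros $Z_1,\dots,Z_J$ on $[L]^p$. Each will have at most $L^p/J+O(L^{p-1})$ terms, all with nonzero coefficients. The spans $W_j$ of their exponentials will satisfy

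$$W_1+\dots+W_J=Q.\tag{7}$$

For $p=1$, take the linear relation among $L+1$ distinct exponentials. Any $L$ of them form a Vandermonde basis, which gives all the required properties.

For $p=3$, let $Z_4$ come from Lemma 4. Its regularity says that $W_4+a_1W_4+a_2W_4+a_3W_4=Q$. For $j\le3$, obtain $Z_j$ by multiplying $Z_4$ by $e^{ha_j}$. Since $(e^{ha_j}-1)/h\to a_j$, equation (7) holds for small $h>0$.

*The zero model.* Consider the cubes $b+\{0,1\}^q\subset[L]^q$ with $\sum_r r\,b_r\equiv0\pmod{q+1}$. There are $L^q/(q+1)+O(L^{q-1})$ of them. Let $s$ be the smaller of this number and $\lfloor L^q/T\rfloor$. Because $T\ge q+1$,

$$0\le L^q-sT=O(L^{q-1}).$$

For $j\le J$, $i\le m$ and $l\le s$, choose an exponential $\chi_{jil}(a'')=e^{\boldsymbol\eta_{jil}\cdot a''}$. Include all the terms of $Z_j$ multiplied by $\chi_{jil}\mathbf e_i$. Each such group sums to zero. The total number of terms is at most $mL^d/T+O(L^{d-1})$.

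The group $(j,i,l)$ contributes the following spaces to the image of the Jacobian:

$$Q\otimes\chi_{jil}\otimes\mathbf e_i,\qquad W_j\otimes\chi_{jil}\otimes\mathbb R^m,\qquad W_j\otimes a''_r\chi_{jil}\otimes\mathbf e_i\quad(r\le q).$$

The first comes from the regularity of $Z_j$, and the second from varying the coefficients. The third comes from varying the last $q$ coordinates of each exponent separately, using that the coefficients are nonzero.

Consequently, the image contains $W_j\otimes U_{ji}\otimes\mathbf e_i$, where $U_{ji}$ is spanned by

$$\{\chi_{j'i'l}:\ j'=j\text{ or }i'=i,\ l\le s\}\quad\text{and}\quad\{a''_r\chi_{jil}:\ r\le q,\ l\le s\}.\tag{8}$$

There are $s(J+m-1)+sq=sT$ functions in (8).

*Independence.* Fix $(j,i)$, and first consider the $s(q+1)$ functions $\chi_{jil}$ and $a''_r\chi_{jil}$. Apply (5) to $s$ of the cubes selected above. In the limit, the span of these functions contains the indicator of each cube and of each of its $q$ upper faces.

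The unique points of least coordinate sum in these sets are $b,b+\mathbf e_1,\dots,b+\mathbf e_q$. They are distinct across all the cubes, since the residue of $\sum_r r\,a''_r$ identifies which unit vector, if any, was added. The indicators are therefore independent. It follows that the original $s(q+1)$ functions are independent for large $M$.

The other exponentials in (8) can be chosen one at a time to preserve independence, because exponentials span $U$ and $sT\le\dim U$. Thus some maximal minor of (8) is a nonzero analytic function of the $\boldsymbol\eta$'s. For almost every choice, $\dim U_{ji}=sT$ holds for all $(j,i)$ simultaneously.

By (7), the image of the Jacobian contains $Q\otimes(\bigcap_jU_{ji})\otimes\mathbf e_i$ for every $i$. Its corank is at most $mJL^p(L^q-sT)=O(L^{d-1})$. Lemma 3(i) now gives (6). ■

### 4.3 Budget maintenance through relocation

Let $B=\rho_m(A_n)$, and obtain $\boldsymbol\zeta_j$ by exponentiating the coordinates of $\boldsymbol\xi_j$. By the implicit function theorem, for every array $\boldsymbol\mu$ in a neighborhood of zero, the equations

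$$\sum_{j\le B}\boldsymbol\alpha_j\boldsymbol\zeta_j^{\,a}=\boldsymbol\mu_a\qquad(a\in A_n)\tag{9}$$

have a solution that is bounded and continuous in $\boldsymbol\mu$. We turn this solution into SVs by letting their locations coalesce, the classical limit in which exponentials become polynomials (de Boor & Ron, 1990).

Call a model *centered* if $\sum_i\mathbf w^{(i)}=\mathbf 0$. We identify the sum-zero coefficient vectors in $\mathbb R^c$ with $\mathbb R^m$.

**Lemma 6** Every centered $\mathbf w$ with $\Pi_n\mathbf w=\mathbf w$ is a limit, in norm, of centered models with $\rho_m(A_n)$ SVs.

**Proof:** For small $h>0$, solve (9) with $\boldsymbol\mu_a=h^{n+1/2-|a|}\mathbf w_a/\omega_a$. Define

$$\mathbf w_h=h^{-n-1/2}\sum_je^{\sigma h^2\|\boldsymbol\zeta_j\|^2}\,\Phi(h\boldsymbol\zeta_j)\boldsymbol\alpha_j.$$

Its coordinate $a$ is $\omega_ah^{|a|-n-1/2}\sum_j\boldsymbol\alpha_j\boldsymbol\zeta_j^a$, which equals $\mathbf w_a$ for $|a|\le n$. With $n$ fixed, the solutions of (9) stay bounded. Hence the remaining coordinates have total norm $O(h^{1/2})$. ■

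**Theorem 3** (*Optimal budget with movable SVs*) For all $d\ge1$ and $c\ge2$,

$$\frac m{d+m}-o(1)\ \le\ \frac{B_{\rm free}(\varepsilon)}{D(\varepsilon)}\ \le\ \frac mT+o(1).$$

The upper bound is attained with $\|E_t\|\le\varepsilon$ in every round. In particular, (1) holds for all $d\ge4$, and for binary classification in dimension 3.

**Proof:** Let $B=\rho_m(A_n)$. Whenever $\mathbf g_t\ne\mathbf 0$, use Lemma 6 to replace $\mathbf u_{t-1}+\mathbf g_t$ by a centered model with $B$ SVs within $\tau_n$ of $\Pi_n(\mathbf u_{t-1}+\mathbf g_t)$. All gradients are centered, so this is always possible.

The strategy maintains $\|(I-\Pi_n)\mathbf u_t\|\le\tau_n$. Therefore

$$\|E_t\|\le\|(I-\Pi_n)\mathbf u_{t-1}\|+\|(I-\Pi_n)\mathbf g_t\|+\tau_n\le(2+\sqrt2)\tau_n.$$

The upper bound follows from (3), (4) and Lemma 5. The lower bound is Theorem 1. ■

Since $\bar E$ only bounds the objective gap from above, we check that the same ratio holds for the objective itself.

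**Corollary 1** (*Objective gap*) Redefine the two budgets as the least $B$ such that every finite training set in the ball has a model with $B$ SVs of the respective kind and $P(\mathbf w)\le\min P+\varepsilon$. Then the budget bounds of Theorems 2 and 3 hold with $D(\varepsilon)$ replaced by $2^{-d}D(\varepsilon)$.

**Proof:** Let $\mathbf w^*$ minimize $P$. By optimality, $\lambda\mathbf w^*$ is an average of terms $\Phi(\mathbf x_t)\boldsymbol\beta_t$, where each $\boldsymbol\beta_t$ has zero sum and norm at most $\sqrt2$. Suppose all the $\Phi(\mathbf x_t)$ are within $\theta$ of a subspace with orthogonal projection $\Pi$. Then $\|(I-\Pi)\mathbf w^*\|\le\sqrt2\,\theta/\lambda$, and so

$$P(\Pi\mathbf w^*)\le P(\mathbf w^*)+2\theta^2/\lambda.$$

For movable SVs, take $\Pi=\Pi_n$ and use Lemma 6. For data SVs, take $D_n$ instances spanning maximal volume, or all distinct instances if there are fewer. The exchange argument of Theorem 2 permits $\theta=(D_n+1)\tau_n$. In both cases the gap is at most $e^{-n\ln n+O(n)}$.

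For the lower bound, let a rational fraction $\delta$ of the training set consist of copies of a list from Lemma 2, and let the rest be $(\mathbf 0,1)$. At $\delta=0$, the minimizer has one SV at the origin and gives class 1 a positive margin throughout the ball. Adding the signals perturbs $P$ by a $2\sqrt2\,\delta$-Lipschitz function. By strong convexity, the minimizer moves by at most $2\sqrt2\,\delta/\lambda$.

For a small fixed $\delta$, independent of the list, class 1 thus remains strictly on top. Optimality then gives $\lambda\mathbf w^*=\delta\boldsymbol\nu+\Phi(\mathbf 0)\boldsymbol\beta$ for some $\boldsymbol\beta$. When $b=B+1$ satisfies the relevant condition of Lemma 2,

$$P(\mathbf w)-P(\mathbf w^*)\ge\tfrac\lambda2\|\mathbf w-\mathbf w^*\|^2\ge e^{-n\ln n-O(n)}.$$

The exponents in both bounds are twice those in (4), so $n_\varepsilon$ is replaced by $n_\varepsilon/2$. ■

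## 5. Exact Scores on a Finite Sample

On a finite sample, relocation can be made lossless. The argument also applies beyond the Gaussian kernel.

Let $\psi(\mathbf z,\mathbf x)$ be real analytic on $\mathbb R^p\times\mathbb R^d$. Assume that, at some $\mathbf z_0$, the functions $\partial_{\mathbf z}^a\psi(\mathbf z_0,\cdot)$, for $a\in\mathbb Z_{\ge0}^p$, are linearly independent. For a sample $X=(\mathbf x_1,\dots,\mathbf x_N)$, let $B(X)$ be the least $B$ such that sums $\sum_{j\le B}\boldsymbol\alpha_j\psi(\mathbf z_j,\cdot)$ take every prescribed array of values in $\mathbb R^{N\times m}$ on $X$.

**Theorem 4** (*Memory capacity*) Suppose $p\ge4$ or $(p,m)=(3,1)$. For almost every sample $X$,

$$\frac{mN}{p+m}\le B(X)\le\frac{mN}{p+m}+O\big(N^{1-1/(2p)}\big),$$

where the implicit constant depends only on $p$ and $m$.

**Proof:** If $B(p+m)<mN$, the attainable arrays form a smooth image of a space of smaller dimension. They have measure zero, which proves the lower bound.

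For the upper bound, use $A_n$ in dimension $p$, with $n$ minimal such that $|A_n|\ge N$. Then $|A_n|=N(1+O(1/n))$, and $n$ is of order $N^{1/p}$. By independence and analyticity, the matrix $(\partial_{\mathbf z}^a\psi(\mathbf z_0,\mathbf x_t)/a!)_{t,a}$ has rank $N$ for almost every $X$. We can thus choose coefficients $\mathbf v_a(Y)$, linear in the target array $Y$, such that

$$Y_t=\sum_{a\in A_n}\mathbf v_a(Y)\,\partial_{\mathbf z}^a\psi(\mathbf z_0,\mathbf x_t)/a!.$$

For $\|Y\|\le1$ and small $h$, solve (9) with $\boldsymbol\mu_a=h^{n+1/2-|a|}\mathbf v_a(Y)$, and put

$$G_h(Y)_t=h^{-n-1/2}\sum_j\boldsymbol\alpha_j\psi(\mathbf z_0+h\boldsymbol\zeta_j,\mathbf x_t).$$

The map $G_h$ is continuous. Taylor's theorem gives $G_h(Y)=Y+O(h^{1/2})$ uniformly in $Y$. Fix $h$ so that the error is at most $1/2$.

For $\|Y_0\|\le1/2$, the map $Y\mapsto Y_0+Y-G_h(Y)$ sends the unit ball into itself. Brouwer's theorem provides a $Y$ with $G_h(Y)=Y_0$. By scaling, every array is attained with $\rho_m(A_n)$ terms, and Lemma 5 completes the proof. ■

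For the Gaussian kernel, $p=d$ and the derivatives at $\mathbf z_0=\mathbf 0$ are Hermite polynomials times a Gaussian, so they are independent. Predictions and hinge losses depend only on $c-1$ score differences. For $d\ge4$, the behavior of any model on a generic sample is therefore reproduced exactly by $(1+o(1))N(c-1)/(d+c-1)$ movable SVs. With SVs taken from the sample, all $N$ are needed in general, since the kernel matrix is invertible.

A restriction on the dimension is necessary here. For $d=1$, Descartes' rule of signs shows that a sum of $B$ Gaussians of equal width changes sign at most $B-1$ times. Alternating scores then require $B=N$.

For a two-layer network, take $\psi((\mathbf v,b),\mathbf x)=g(\mathbf v\cdot\mathbf x+b)$, with $g$ the logistic function or $\tanh$, so that $p=d+1$. A dependence among the derivatives at $(\mathbf e_1,0)$ would give an identity $\sum_{l\le L}P_l(\mathbf x)g^{(l)}(x_1)=0$ with polynomials $P_l$ and $P_L\ne0$. Fix the other coordinates so that $P_L$ remains nonzero. At one of the infinitely many complex poles of $g$, the last term has a pole of order $L+1$, which the others cannot cancel.

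Theorem 4 therefore applies. For fixed $d\ge2$, fitting arbitrary scalar values on $N$ generic points takes $(1+o(1))N/(d+2)$ neurons. For these activations, this closes asymptotically the gap left by Madden & Thrampoulidis (2024).

## 6. Conclusion

We determined the asymptotically optimal budget of multi-class Pegasos with the Gaussian kernel. In dimension at least four, one movable SV is worth $1+d/(c-1)$ SVs taken from the data. This holds whether quality is measured by gradient error, objective value or exact scores. The advantage shrinks as classes are added.

In dimensions one and two, and in dimension three with $c\ge3$, our bounds place the ratio between $1+(d-1)/(c-1)$ and $1+d/(c-1)$. The relocation strategy moves all SVs together and uses large coefficients of opposite signs, so we do not claim that it is numerically practical. Whether a well-conditioned strategy can attain the same budget remains open.
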